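\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}
\title{\Large Global Convergence of Stochastic Particle Gradient Descent\\ with Label Warm-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic particle gradient descent (SPGD) trains an ensemble by moving equally weighted base classifiers. Nitanda and Suzuki showed that it approaches stationarity, and that a stationary ensemble with a density is optimal within its support. They did not show that the method reaches such an ensemble. We prove that it does after one change: the labels move linearly from the initial predictions to their true values. Suppose that the initial distribution and the optimum of the squared loss have smooth positive densities on a common domain. Then, however far apart they are, SPGD attains excess risk $\epsilon$ with $\mathrm{polylog}(1/\epsilon)$ particles, $\tilde O(\epsilon^{-2})$ examples and $\tilde O(\epsilon^{-3})$ steps. It uses no injected noise, trainable weights or resampling, and we assume nothing about its trajectory. The residual network built by the method converges uniformly to Moser's transport map. The theorem covers analytic base classifiers under an identifiability condition, which we verify for $\tanh$ classifiers and every bounded input distribution that is not purely singular. Without the warm-up the theorem is false.
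\end{abstract}

\section{Introduction}
An ensemble is an average of base classifiers with respect to a probability measure on their parameters. Its risk is convex in the measure, but a practical method can only handle finitely many classifiers. Nitanda and Suzuki \cite{ns} proposed to keep all weights equal and to move the classifiers along stochastic gradients. The resulting method, SPGD, composes maps close to the identity, and so builds a residual network that transports the initial measure. For linear base classifiers it is SGD on a two-layer network with fixed output weights, in what is now called the mean-field scaling.

Their analysis has two parts. SPGD drives the functional gradient to zero \cite[Theorem 7]{ns}. Moreover, a stationary measure with a continuous density on a regular domain is optimal within that domain \cite[Theorem 6]{ns}. This {\it interior optimality property} suggests that a method started from a density should find the optimum, because small steps are diffeomorphisms and preserve the existence of a density. However, the density can degenerate as time grows, and a finite ensemble has no density at all. The mass may then collect in local minima of the gradient potential, and descent cannot take it out.

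In this paper we turn interior optimality into a convergence theorem. We feed SPGD the label $(1-s)h_{\mu_0}(x)+sy$, where $h_{\mu_0}$ is the initial ensemble and $s$ increases linearly from $0$ to $1$. The optimum for these labels is close to a mixture of the initial and the optimal densities, so it stays positive throughout the domain. We show that the particles follow it. Their velocity is given by a Neumann problem of the kind used in the proof of interior optimality, although the algorithm never solves that problem.

\subsection*{Contributions}
\begin{itemize}
\item We prove global convergence of SPGD with label warm-up, for a finite ensemble, a finite training set and one example per step (Theorem \ref{main}). The number of particles is polylogarithmic in $1/\epsilon$. Independent sampling from the exact optimum would need order $1/\epsilon$.
\item We identify the residual network that the method builds. It converges to a diffeomorphism that depends only on the initial and the optimal densities.
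\item With a small data augmentation, we extend convergence to teachers without a density, including finite networks (Theorem \ref{all}).
\item We give a problem that satisfies all our assumptions and on which the same algorithm fails without the warm-up (Theorem \ref{fail}).
\end{itemize}

\subsection*{Related Work}
General convergence results for particle methods usually add a mechanism to transport. One is a trainable weight, or homogeneity. Then a limit of the infinite-width flow, if it exists, is optimal \cite{cb,ppp}. Another is the birth and death of particles \cite{rjbv,dgm}. A third is Langevin noise \cite{mmn,nws,chizat}, for which the general time bounds are exponential in the inverse temperature. Lazy training \cite{cob} rescales the output so that the parameters hardly move.

With the squared loss, pure transport is the Wasserstein gradient flow of a maximum mean discrepancy. Its convergence was proved in \cite{aksg} under a bound assumed along the trajectory, and a regularized flow is analyzed under a regularity condition in \cite{tsgc}. Global results are known for special structures, such as the Coulomb kernel \cite{bv,cccf}, a uniform target \cite{lr}, and narrow bumps with a concave target \cite{jmm}. The closest work is that of Chizat, Colombo, Colombo and Fern\'andez-Real \cite{cccf}, who also consider positive, regular target densities. For Sobolev kernels smoother than the Coulomb kernel on the torus, and for ReLU networks with uniform inputs, they prove polynomial rates for the infinite-width population flow started near the target. They do not alter the labels. We do, and in return we need no closeness to the target, no symmetry of the data and no infinite-width limit. Finite-width guarantees over long times were obtained in \cite{gwb,gb} by comparison with the mean-field flow, with polynomial width and under stability or decay conditions on that flow.

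Several ingredients have earlier sources. Slowly deforming a problem is the principle of continuation and curriculum methods \cite{ag,blcw}. The reference flow is Moser's \cite{moser}. Particle samplers that follow a prescribed path of densities by explicitly solving for the velocity appear in \cite{mm}. Our Lyapunov function is a modulated energy in the spirit of \cite{brenier}. Proposition \ref{interior} is an inequality of Marcinkiewicz--Zygmund type. Such inequalities underlie the theory of equal-weight quadrature \cite{sw,brv}, where the existence of small and accurate equal-weight configurations is known (see also \cite{kane}). Our result shows that stochastic gradient steps find them.

\section{Ensembles and Base Classifiers}
Let $(X,Y)$ take values in $\mathcal X\times[-1,1]$, and let $P_X$ be the law of $X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_X)$, and $|\cdot|$ for Euclidean and operator norms. The base classifiers are given by a measurable function $h:\R^d\times\mathcal X\to[-1,1]$, and $\nabla$ acts on the parameter. Let $\mathcal P$ be the set of Borel probability measures on $\R^d$. We write $\mu(f)=\int f\,d\mu$, and $W_1$ for the $1$-Wasserstein distance. The ensemble of $\mu\in\mathcal P$ and the {\it potential} of $a\in L^2(P_X)$ are
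\[ h_\mu(x)=\mu(h(\cdot,x)),\qquad V_a(\theta)=\E[a(X)h(\theta,X)]. \]
They are related by $\mu(V_a)=\langle a,h_\mu\rangle$.

We fix a compact connected set $\Omega\subset\R^d$ that is a $d$-dimensional $\mathcal C^\infty$-manifold with boundary. It will be the support of the initial distribution. The particles are not constrained to stay in it.

\begin{assumption}[Analyticity]\label{analytic}
There is $C_0$ such that $|\partial_\theta^\alpha h(\theta,x)|\le C_0^{|\alpha|}|\alpha|!$ for all $\theta$, $x$ and all multi-indices $\alpha$.
\end{assumption}

\begin{assumption}[Richness]\label{rich}
There are a bounded open set $U\supset\Omega$ and constants $b,C\ge1$ with the following property. Whenever $1\le|\alpha|\le\ell$, some $a\in L^2(P_X)$ satisfies
\[ \|a\|\le C\exp(\ell^b),\qquad \sup_{\theta\in U}|\nabla(\theta^\alpha-V_a(\theta))|\le Ce^{-\ell}. \]
\end{assumption}

Assumption \ref{rich} says that the predictions of an ensemble on $\Omega$ determine its moments. It allows this inverse problem to be severely ill-conditioned.

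\begin{example}[Linear Classifier]\label{ex1}
$h(\theta,x)=\tanh(\theta^\top x)$, as in \cite[Example 1]{ns}, with $\Omega\cap(-\Omega)=\emptyset$. The condition on $\Omega$ is needed for identifiability, because the classifiers at $\theta$ and $-\theta$ cancel.
\end{example}

\begin{example}[Linear Classifier with an Offset]\label{ex2}
$h(\theta,x)=\tanh(\theta^\top x+\frac12\log2)$, with any $\Omega$, for instance a large ball. This value of the offset is chosen to keep the proof short.
\end{example}

\begin{proposition}\label{examples}
Suppose that $\mathcal X\subset\R^d$ is bounded and that $P_X$ has a nonzero absolutely continuous part. Then Examples \ref{ex1} and \ref{ex2} satisfy Assumptions \ref{analytic} and \ref{rich}.
\end{proposition}

\section{Optimization Problem}
We consider
\begin{equation}\label{prob}
\min_{\mu\in\mathcal P}\ \cL(\mu)=\tfrac12\E[(h_\mu(X)-Y)^2].
\end{equation}
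For labels in $\{-1,1\}$ this is the margin loss $l(-Yh_\mu(X))$ with $l(z)=(1+z)^2/2$. The algorithm sees only a set $S$ of $N$ independent examples. We denote averages over $S$ by $\E_S$.

\subsection{Local Optimality Condition}
Our target is a smooth, positive version of the measures covered by the interior optimality property.

\begin{assumption}[Interior optimum]\label{target}
The probability measures $\nu_0$ and $\nu_1$ are supported on $\Omega$ and have strictly positive densities $q_0,q_1\in\mathcal C^\infty(\Omega)$. The measure $\nu_1$ satisfies the local optimality condition
\begin{equation}\label{stat}
\E[(h_{\nu_1}(X)-Y)\nabla h(\theta,X)]=0\qquad(\theta\in\Omega).
\end{equation}
\end{assumption}

Condition (\ref{stat}) holds, for instance, if $\E[Y\mid X]=h_{\nu_1}(X)$. By analyticity it extends to all $\theta\in\R^d$. Thus $\E[(h_{\nu_1}(X)-Y)h(\theta,X)]$ is constant in $\theta$, and expanding the square gives
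\begin{equation}\label{excess}
\cL(\mu)-\cL(\nu_1)=\tfrac12\|h_\mu-h_{\nu_1}\|^2\qquad(\mu\in\mathcal P).
\end{equation}
So $\nu_1$ solves (\ref{prob}). The measure $\nu_0$ is the initial distribution, and it may be taken uniform on $\Omega$.

\subsection{A Path through the Interior}
For $s\in[0,1]$ let $\nu_s=(1-s)\nu_0+s\nu_1$, with density $q_s$. Let $\psi_s$ be the mean-zero solution of the Neumann problem
\[ -\nabla\cdot(q_s\nabla\psi_s)=q_1-q_0\ \text{ in }\Omega,\qquad \partial\psi_s/\partial n=0\ \text{ on }\partial\Omega. \]
By elliptic regularity $\psi$ is smooth on $[0,1]\times\Omega$. We extend it to a smooth compactly supported function on $[0,1]\times\R^d$. Green's formula gives
\begin{equation}\label{green}
(\nu_1-\nu_0)(f)=\nu_s(\nabla\psi_s^\top\nabla f)\qquad(f\in\mathcal C^1).
\end{equation}
{\it Moser's map} $\Phi_s$ is defined by $\Phi_0=id$ and $\partial_s\Phi_s=\nabla\psi_s\circ\Phi_s$. The velocity is tangent to $\partial\Omega$, and $q_s$ solves the associated continuity equation. Hence $\Phi_s$ is a diffeomorphism of $\Omega$, and $\Phi_{s\sharp}\nu_0=\nu_s$.

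\subsection{Interior Optimality Property for Finite Ensembles}
Interior optimality rests on the fact that a gradient which vanishes in $L^2(\nu_s)$ vanishes throughout $\Omega$. We need a quantitative version that also applies to atomic measures near $\nu_s$. For small $\epsilon>0$, set
\[ \Lambda=\log(1/\epsilon),\qquad A=\Lambda^{2d+5},\qquad [u]=\sup_{\Omega'}\big(|\nabla u|+|\nabla^2u|\big), \]
where $\Omega'$ is the closed $\Lambda^{-3}$-neighborhood of $\Omega$.

\begin{proposition}\label{interior}
Suppose Assumptions \ref{analytic} and \ref{target} hold and $\epsilon$ is sufficiently small. Let $s\in[0,1]$, and let $\mu$ be a probability measure on $\Omega'$ such that
\[ |(\mu-\nu_s)(f)|\le\frac1{4A}\sup_{\Omega'}|\nabla f|\qquad(f\in\mathcal C^1(\R^d)). \]
Then every potential $u=V_r$ with $\|r\|\le3/\epsilon$ satisfies
\[ [u]^2\le2A\,\mu(|\nabla u|^2)+2\epsilon. \]
\end{proposition}

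The measure $\mu$ has to resolve $\nu_s$ only at a polylogarithmic scale. This is the source of the small number of particles below.

\section{Stochastic Particle Gradient Descent with Warm-Up}
Algorithm \ref{alg} is the practical variant of SPGD \cite[Algorithm 3]{ns}, with the label $y'$ replaced by $\tilde y$. The maps $\phi_k$ are recorded only in order to state the theorem.

\begin{algorithm}[h]
\caption{SPGD with label warm-up}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} dataset $S$, initial distribution $\nu_0$, number of particles $M$, number of iterations $T$, learning rate $\eta$
\STATE Draw $\theta_1^0,\dots,\theta_M^0$ independently from $\nu_0$, and set $\phi_0=id$
\STATE Write $\mu_k$ for the empirical measure of $\theta_1^k,\dots,\theta_M^k$
\FOR{$k=0$ {\bfseries to} $T-1$}
\STATE Draw $(x',y')$ uniformly from $S$
\STATE $\tilde y\leftarrow(1-k/T)\,h_{\mu_0}(x')+(k/T)\,y'$
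\STATE $v_k\leftarrow-(h_{\mu_k}(x')-\tilde y)\,\nabla h(\cdot,x')$
\STATE $\theta_i^{k+1}\leftarrow\theta_i^k+\eta v_k(\theta_i^k)$ for all $i$, and $\phi_{k+1}\leftarrow(id+\eta v_k)\circ\phi_k$
\ENDFOR
\STATE Return $\mu_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global Convergence]\label{main}
Suppose Assumptions \ref{analytic}--\ref{target} hold. For each $j\ge1$ there are $p$, depending only on $d$ and $j$, and $\epsilon_0>0$ such that the following holds for $\epsilon<\epsilon_0$. Run Algorithm \ref{alg} with
\begin{equation}\label{params}
M\ge\Lambda^p,\qquad N\ge\epsilon^{-2}\Lambda^p,\qquad T\ge\epsilon^{-3}\Lambda^p,\qquad\eta=\frac1{\epsilon T},
\end{equation}
where $\Lambda=\log(1/\epsilon)$. Then, with probability at least $1-\epsilon$,
\[ \cL(\mu_T)-\min_{\mu\in\mathcal P}\cL(\mu)\le\epsilon,\qquad \max_{k\le T}\,\sup_{\theta\in\Omega}|\phi_k(\theta)-\Phi_{k/T}(\theta)|\le\Lambda^{-j}, \]
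and $W_1(\mu_T,\nu_1)\le2\Lambda^{-j}$.
\end{theorem}

The threshold $\epsilon_0$ depends on $d$, $j$, $\Omega$, the two densities and the constants in the assumptions. We make no claim of efficiency in high dimension. The limit $\Phi_1$ does not depend on $\epsilon$ or $M$, so the particles travel distances of order one and the training is not lazy.

We explain the idea of the proof. The total time is $\kappa=\eta T=1/\epsilon$, so a direct stability estimate would lose a factor $e^{C\kappa}$. On the time scale $s=k/T$, we write the mean velocity as $\nabla\psi_s-\nabla u$ up to a small error, where $u$ is a potential. Let $\delta$ be the root mean square distance between the particles and their images under Moser's map. Convexity of the loss in $\mu$ shows that the stiff term $\nabla u$ increases $\delta^2$ only through a Taylor remainder of size $[u]\delta^2$, up to small errors. A corrected version of the loss dissipates $\mu_k(|\nabla u|^2)$, with an error of size $[u]\delta$. By Proposition \ref{interior}, this dissipation controls $[u]^2/A$. Adding $A\delta^2/2$ to the corrected loss therefore gives a Gr\"onwall inequality whose rate depends on neither $\kappa$ nor $A$.

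A power of $\log(1/\epsilon)$ is also necessary for the number of particles.

\begin{proposition}\label{lower}
Under Assumptions \ref{analytic}--\ref{target}, there are a neighborhood of $\Omega$ and a constant $C$ such that every $\mu\in\mathcal P$ supported on $M$ points of this neighborhood satisfies $\cL(\mu)-\cL(\nu_1)\ge\exp(-CM^{2b})$.
\end{proposition}

\subsection{Teachers without a Density}
For linear classifiers, perturbing the input smooths the teacher. Let $X$ be uniform on the unit ball. Fix a smooth probability density supported on the $d\times d$ matrices of norm at most one. {\it Augmentation at level $\beta\in(0,1/2)$} treats each example $(x,y)$ independently as follows. Draw $G$ from this density and set $x^+=(I+\beta G)^{-1}x$. Discard the example if $|x^+|>1/2$. Otherwise keep $x^+$ with the label $(1-\beta)y+\beta h_{\nu_0}(x^+)$.

\begin{theorem}\label{all}
Consider Example \ref{ex1} or \ref{ex2}, with $X$ uniform on the unit ball and $\nu_0$ uniform on $\Omega$. Suppose that $\E[Y\mid X]=h_\nu(X)$, where $\nu$ is any probability measure whose support lies in $\mathrm{int}(\Omega)\setminus\{0\}$. Given $t>0$, take $\beta$ and then $\epsilon$ sufficiently small. Run Algorithm \ref{alg} on $N$ retained examples, with parameters (\ref{params}). Then, with probability at least $1-\epsilon$,
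\[ \sup_{|x|\le1}|h_{\mu_T}(x)-h_\nu(x)|\le W_1(\mu_T,\nu)\le t. \]
\end{theorem}

\subsection{Failure without Warm-Up}
\begin{theorem}\label{fail}
There are an instance of Example \ref{ex1} with $d=2$ that satisfies Assumptions \ref{analytic}--\ref{target}, and a constant $c>0$, with the following property. If Algorithm \ref{alg} is run with $\tilde y=y'$ and any parameters satisfying (\ref{params}), then
\[ \min_{k\le T}\cL(\mu_k)\ge\min_{\mu\in\mathcal P}\cL(\mu)+c \]
with probability tending to one as $\epsilon\to0$.
\end{theorem}

Thus a positive initial density on the support of the optimum is not enough for the original method.

\section{Conclusion}
With a linear label warm-up, SPGD reaches every interior optimum with a smooth positive density, and polylogarithmically many particles suffice. Our analysis is limited to the squared loss and to identifiable parameterizations. It does not cover the exponential loss, redundant deep base classifiers, or misspecified problems whose optimum is sparse. We also do not know whether the augmentation in Theorem \ref{all} can be removed.

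\clearpage
\appendix
\renewcommand{\thelemma}{\Alph{lemma}}
\part*{\Large Appendix}

Constants $C,c>0$ and the constants in $O(\cdot)$ may change from line to line. They depend on the problem and on $j$, but never on $\epsilon$, $M$, $N$, $T$ or $k$. We fix a cube $Q$ that contains $U$ and the $1$-neighborhood of $\Omega$.

\section{Richness of Linear Classifiers}
We use the following propagation of smallness. Let $B_R$ be the ball of radius $R$ about the origin. For $\varrho>0$, let $\mathcal A$ be the space of smooth functions on $B_{2R}$ with finite norm
\[ \|f\|_{\mathcal A}=\sup_\alpha\,\sup_{B_{2R}}\ \varrho^{|\alpha|}|\partial^\alpha f|/|\alpha|!. \]

\begin{lemma}[\cite{vessella}; see also \cite{aewz}]\label{small}
If $E\subset B_{R/2}$ has positive Lebesgue measure, then there are $C$ and $\gamma\in(0,1)$ such that $\sup_{B_R}|f|\le C\|f\|_{L^1(E)}^\gamma\|f\|_{\mathcal A}^{1-\gamma}$ for all $f\in\mathcal A$.
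\end{lemma}

\begin{proof}[Proof of Proposition \ref{examples}]
Write $h(\theta,x)=\sigma(\theta^\top x)$. Since $|\sigma|\le1$ on the strip $|\mathrm{Im}\,z|\le\pi/4$, Cauchy's estimates give Assumption \ref{analytic}. Let $U$ be a bounded open neighborhood of $\Omega$. In Example \ref{ex1} we choose it so that $\overline U\cap(-\overline U)=\emptyset$.

{\it Step 1: single classifiers.} Choose $R\ge1$ with $\mathcal X\subset B_{R/2}$. There is a set $E$ of positive Lebesgue measure on which $P_X$ dominates a multiple of Lebesgue measure. By Lemma \ref{small} and Young's inequality, for $x\in B_R$ and $\omega\in(0,1)$,
\[ |f(x)|\le C\omega^{-1/\gamma}\|f\|+\omega\|f\|_{\mathcal A}\qquad(f\in\mathcal A). \]
Apply the Hahn--Banach theorem to the diagonal of $L^2(P_X)\times\mathcal A$. It gives $a$ with $\|a\|\le C\omega^{-1/\gamma}$ and $|f(x)-\langle a,f\rangle|\le\omega\|f\|_{\mathcal A}$ for all $f\in\mathcal A$. For a suitable $\varrho$, the functions $\partial_{\theta_i}h(\theta,\cdot)$ with $\theta\in U$ are bounded in $\mathcal A$. Hence
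\begin{equation}\label{single}
\sup_U|\nabla h(\cdot,x)-\nabla V_a|\le C\omega.
\end{equation}

{\it Step 2: monomials.} Let $1\le|\alpha|\le\ell$ and $t=e^{-\ell^2}$. Consider the forward difference quotient of $h(\theta,\cdot)$ at $x=0$, of order $\alpha$ and step $t$. It is a linear combination of classifiers $h(\cdot,x)$ with $|x|\le\ell t$, and its coefficients have absolute sum at most $(2/t)^\ell$. It is also an average of $\theta^\alpha\sigma^{(|\alpha|)}(\theta^\top x)$ over $|x|\le\ell t$. Therefore it lies within $tC^\ell(\ell+2)!$ of $\sigma^{(|\alpha|)}(0)\theta^\alpha$ in $\mathcal C^1(U)$. Apply (\ref{single}) to each term with $\omega=e^{-2\ell^3}$. Provided that
\begin{equation}\label{coef}
|\sigma^{(k)}(0)|\ge3^{-k-1}\qquad\text{for }k=|\alpha|,
\end{equation}
we obtain $a$ with
\begin{equation}\label{mono}
\|a\|\le\exp(C\ell^3),\qquad\sup_U|\nabla(\theta^\alpha-V_a)|\le Ce^{-\ell^2/2}.
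\end{equation}

In Example \ref{ex2} we have $\sigma(z)=1-2/(1+2e^{2z})$. For $k\ge1$, $(y\partial_y)^k(1+y)^{-1}=P_k(y)(1+y)^{-k-1}$, where $P_k$ has integer coefficients and $P_k(y)=-y+O(y^2)$. Thus $P_k(2)\equiv2\pmod4$, and $\sigma^{(k)}(0)=-(2/3)^{k+1}P_k(2)$ satisfies (\ref{coef}). This settles Example \ref{ex2}.

{\it Step 3: even monomials in Example \ref{ex1}.} The odd derivatives of $\tanh$ at zero are nonzero integers, so (\ref{mono}) holds for odd $|\alpha|$. By the Weierstrass theorem there is an odd polynomial $P$ with $1/2\le P\le1$ on $\overline U$: approximate $\pm3/4$ on $\pm\overline U$ and take the odd part. The binomial series gives
\[ 1=\sum_{m\ge0}\binom{2m}m4^{-m}P\,(1-P^2)^m\quad\text{on }U, \]
with geometric convergence in $\mathcal C^1(U)$. For even $|\alpha|\le\ell$, multiply by $\theta^\alpha$ and truncate at $m=\ell^2$. The result is an odd polynomial within $C^\ell e^{-c\ell^2}$ of $\theta^\alpha$ in $\mathcal C^1(U)$. Its degree is at most $\ell'=C\ell^2$, and its coefficients have absolute sum at most $C^{\ell^2}$. Applying (\ref{mono}) with $\ell'$ to its monomials proves Assumption \ref{rich} with $b=7$.
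\end{proof}

\section{Interior Optimality Property}
\begin{proof}[Proof of Proposition \ref{interior}]
By Assumption \ref{analytic}, $u$ extends holomorphically to a fixed complex neighborhood of $Q$, where it is bounded by $C\|r\|$. Its Chebyshev expansion on $Q$ therefore converges geometrically, together with its derivatives. So there is a polynomial $P$ of degree at most $n=\lceil C\Lambda\rceil$ with $\|u-P\|_{\mathcal C^2(Q)}\le\epsilon$.

Each point of $\Omega$ lies in a closed ball $B\subset\Omega$ of a fixed radius $R_0$. The concentric balls $B'$ of radius $R_0+\Lambda^{-3}$ cover $\Omega'$. Let $f$ be a component of $\nabla P$. Markov's inequality on a ball \cite{kellogg} gives
\[ \sup_{B'}|\nabla f|\le(n^2/R_0)\sup_{B'}|f|. \]
Hence $|f|\ge\frac12\sup_{B'}|f|$ at all points of $B'$ within distance $R_0/(2n^2)$ of a maximizer of $|f|$. Since $\Lambda^{-3}=o(n^{-2})$, these points include a subset of $B$ of volume at least $cn^{-2d}$. Thus $\sup_{B'}f^2\le Cn^{2d}\int_Bf^2$. Using Markov's inequality again, we get $[P]^2\le Cn^{2d+4}\int_\Omega|\nabla P|^2$. The densities $q_s$ are uniformly bounded below, so for small $\epsilon$,
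\[ [u]^2\le Cn^{2d+4}\big(\nu_s(|\nabla u|^2)+\epsilon^2\big)\le A\,\nu_s(|\nabla u|^2)+\epsilon. \]
The gradient of $|\nabla u|^2$ is at most $2[u]^2$ on $\Omega'$. The hypothesis on $\mu$ then gives $A\nu_s(|\nabla u|^2)\le A\mu(|\nabla u|^2)+[u]^2/2$, and the claim follows.
\end{proof}

\section{Convergence Analysis}
Set
\[ \kappa=\eta T=1/\epsilon,\quad s_k=k/T,\quad J=10d+25+j,\quad p=(d+2)J+1, \]
and $\zeta=\Lambda^{-J}=A^{-5}\Lambda^{-j}$. We take $\epsilon$ small throughout. In particular $\Omega'\subset U$, and (\ref{params}) gives
\begin{equation}\label{sizes}
\kappa^2\eta\le\zeta^3,\qquad\kappa^{-1/2}\le\zeta^2,\qquad1/T=\eta/\kappa.
\end{equation}
Let $\E_k$ be the expectation conditional on $S$, the initial particles and the first $k$ draws. Put
\[ \bar v_k=\E_kv_k,\qquad Z_k(\theta)=\eta\sum_{l<k}(v_l-\bar v_l)(\phi_l(\theta)). \]
The fields $v_k$ and their first derivatives are bounded by $C$.

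\begin{lemma}[Sampling errors]\label{events}
Each of the following events has probability at least $1-\epsilon/4$.
\begin{itemize}
\item[(E1)] $W_1(\mu_0,\nu_0)\le\zeta$.
\item[(E2)] For all $\theta,\theta'\in U$, both $|(\E_S-\E)[h(\theta',X)\nabla h(\theta,X)]|$ and $|(\E_S-\E)[Y\nabla h(\theta,X)]|$ are at most $\zeta/\kappa$.
\item[(E3)] $\max_{k\le T}\sup_\Omega|Z_k|\le\zeta$.
\end{itemize}
The same holds for the algorithm without warm-up.
\end{lemma}

\begin{proof}
Partition $\Omega$ into $O(t^{-d})$ cells of diameter $t$. Comparing the masses of the cells gives $\E W_1(\mu_0,\nu_0)\le t+C(t^{-d}/M)^{1/2}$. With $t=M^{-1/(d+2)}$ this is at most $\zeta/2$. By the bounded differences inequality, (E1) fails with probability at most $\exp(-cM\zeta^2)\le\epsilon/4$.

The functions in (E2) are bounded and Lipschitz in $(\theta,\theta')$. Hoeffding's inequality on a $1/N$-net bounds all the deviations by $C\sqrt{\log(N/\epsilon)/N}\le\zeta/\kappa$, with the required probability.

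The maps $\phi_k$, and hence the maps $Z_k$, are $e^{C\kappa}$-Lipschitz. So for (E3) it suffices to have $|Z_k|\le\zeta/2$ on a fixed net of $\Omega$ with $e^{C\kappa}$ points. For fixed $\theta$, $Z_k(\theta)$ is a martingale with increments bounded by $C\eta$. By the maximal Azuma inequality and (\ref{sizes}), the failure probability is at most
\[ 2d\exp\big(C\kappa-c\zeta^2/(\eta\kappa)\big)\le2d\exp(C\kappa-c\kappa/\zeta)\le\epsilon/4.\qedhere \]
\end{proof}

Next we represent Moser's velocity approximately as the gradient of a potential.

\begin{lemma}[Corrector]\label{corrector}
There is a smooth path $(a_s)_{s\in[0,1]}$ in $L^2(P_X)$ such that
\[ \|a_s\|+\|\partial_sa_s\|\le\kappa^{1/4},\qquad\sup_U|\nabla V_{a_s}-\nabla\psi_s|\le\zeta. \]
\end{lemma}

\begin{proof}
Let $m=\lfloor\Lambda^{1/(4b)}\rfloor$. By Jackson's theorem with simultaneous approximation of derivatives \cite{bbl}, there is a polynomial $\sum c_{i\alpha}s^i\theta^\alpha$ of degree at most $m$ whose distance from $\psi$ in $\mathcal C^1([0,1]\times Q)$ is $O(m^{-n})$ for every fixed $n$. This distance is eventually below $\zeta/2$. The polynomial is bounded on a fixed box, so $\sum|c_{i\alpha}|\le C^m$. Let $a^\alpha$ be given by Assumption \ref{rich} with $\ell=m^2$, and put $a_s=\sum_{i,\,\alpha\ne0}c_{i\alpha}s^ia^\alpha$. The additional error in the gradient is at most $C^me^{-m^2}\le\zeta/2$. The two norms are at most $C^m\exp(m^{2b})=\exp(O(\sqrt\Lambda))$, which is $o(\kappa^{1/4})$.
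\end{proof}

We now define the residual, its corrected version and the corresponding potential:
\[ e_k=h_{\mu_k}-(1-s_k)h_{\mu_0}-s_kh_{\nu_1},\qquad r_k=\kappa e_k+a_{s_k},\qquad u_k=V_{r_k}. \]
Note that $e_0=0$ and $\|r_k\|\le3\kappa$. Let $\bar\theta_i^k=\Phi_{s_k}(\theta_i^0)$, and let $\bar\mu_k$ be the empirical measure of these points. Put
\[ F_k=\frac{\|r_k\|^2}{2\kappa},\qquad\delta_k^2=\frac1M\sum_i|\theta_i^k-\bar\theta_i^k|^2,\qquad\cE_k=F_k+\frac A2\delta_k^2, \]
\[ g_k=[u_k],\qquad\rho_k=\sup_\Omega|\phi_k-\Phi_{s_k}|. \]
Since $\theta_i^k=\phi_k(\theta_i^0)$, we have $\delta_k\le\rho_k$. Let $\tau$ be the first $k\le T$ with $\rho_k>A^{-2}$, and let $\tau=T$ if there is none.

\begin{lemma}[Descent Lemma]\label{descent}
Suppose (E1) and (E2) hold and $k<\tau$. Then
\[ T\,\E_k[\cE_{k+1}-\cE_k]\le-\frac{g_k^2}{4A}+C\cE_k+CA^3\zeta^2, \]
and $|\cE_{k+1}-\E_k\cE_{k+1}|\le C\eta(g_k+1)$.
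\end{lemma}

\begin{proof}
We drop the index $k$ from $s,e,r,u,g,\delta,\theta_i$ and $\bar\theta_i$.

{\it Step 1: consequences of $k<\tau$.} Each segment from $\bar\theta_i$ to $\theta_i$ lies in $\Omega'$. Since $\Omega$ is connected and smooth, any $f\in\mathcal C^1$ is Lipschitz on $\Omega$ with constant $C\sup_\Omega|\nabla f|$. Also $(\bar\mu_k-\nu_s)(f)=(\mu_0-\nu_0)(f\circ\Phi_s)$. Hence (E1) gives
\begin{align}
|(\mu_0-\nu_0)(f)|+|(\bar\mu_k-\nu_s)(f)|&\le C\zeta\sup_{\Omega'}|\nabla f|,\label{w1}\\
|(\mu_k-\nu_s)(f)|&\le(\delta+C\zeta)\sup_{\Omega'}|\nabla f|.\label{w2}
\end{align}
As $\delta+C\zeta\le1/(4A)$, Proposition \ref{interior} applies and yields
\begin{equation}\label{coercive}
\mu_k(|\nabla u|^2)\ge\frac{g^2}{2A}-\zeta^2.
\end{equation}
All particles lie in $U$. So (E2) and the extension of (\ref{stat}) to $\R^d$ give $\bar v_k=-\nabla V_e+O(\zeta/\kappa)$ on $U$. By Lemma \ref{corrector},
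\begin{equation}\label{velocity}
\kappa\bar v_k=\nabla\psi_s-\nabla u+O(\zeta)\qquad\text{on }U.
\end{equation}

{\it Step 2: the corrected loss.} We have
\[ r_{k+1}-r_k=\kappa(h_{\mu_{k+1}}-h_{\mu_k})-\eta(h_{\nu_1}-h_{\mu_0})+a_{s_{k+1}}-a_{s_k}, \]
whose norm is $O(\kappa\eta)$. Moreover, $h_{\mu_{k+1}}(x)-h_{\mu_k}(x)=\eta\mu_k(\nabla h(\cdot,x)^\top v_k)+O(\eta^2)$ uniformly in $x$. Using $\|r\|\le3\kappa$, we obtain
\begin{equation}\label{Finc}
\begin{split}
F_{k+1}-F_k={}&\eta\mu_k(\nabla u^\top v_k)-\tfrac1T(\nu_1-\mu_0)(u)\\
&+\tfrac1\kappa\langle r,a_{s_{k+1}}-a_{s_k}\rangle+O(\kappa\eta^2).
\end{split}
\end{equation}
Multiply by $T$ and apply $\E_k$. By (\ref{velocity}), the first term becomes
\[ -\mu_k(|\nabla u|^2)+\mu_k(\nabla\psi_s^\top\nabla u)+O(\zeta g). \]
By (\ref{green}) and (\ref{w1}), the second becomes $-\nu_s(\nabla\psi_s^\top\nabla u)+O(\zeta g)$. The third is at most $\kappa^{-3/4}\|r\|\le F_k+\zeta^2$, and the last is $O(\kappa^2\eta)=O(\zeta^2)$. Now use (\ref{w2}) with $f=\nabla\psi_s^\top\nabla u$, and then (\ref{coercive}). This gives
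\begin{equation}\label{Fdrift}
T\,\E_k[F_{k+1}-F_k]\le-\frac{g^2}{2A}+C(\delta+\zeta)g+F_k+C\zeta^2.
\end{equation}

{\it Step 3: the distance to Moser's map.} Let $D_i=\theta_i-\bar\theta_i$. Its increment is
\[ \eta v_k(\theta_i)-T^{-1}\nabla\psi_s(\bar\theta_i)+O(T^{-2})=O(\eta). \]
By (\ref{velocity}), (\ref{sizes}) and the Lipschitz continuity of $\nabla\psi_s$,
\[ \frac T2\,\E_k[\delta_{k+1}^2-\delta_k^2]\le-\frac1M\sum_iD_i^\top\nabla u(\theta_i)+C\delta^2+C\zeta^2. \]
Taylor's formula on the segments gives
\[ \frac1M\sum_iD_i^\top\nabla u(\theta_i)\ge(\mu_k-\bar\mu_k)(u)-\frac g2\delta^2. \]
By the definition of $e$,
\[ (\mu_k-\bar\mu_k)(u)=\langle r,e\rangle+(1-s)(\mu_0-\nu_0)(u)+(\nu_s-\bar\mu_k)(u). \]
The last two terms are $O(\zeta g)$ by (\ref{w1}). The first satisfies
\[ \langle r,e\rangle=\kappa\|e\|^2+\langle a_s,e\rangle\ge-\frac{\|a_s\|^2}{4\kappa}\ge-\zeta^2. \]
Therefore
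\begin{equation}\label{Ddrift}
\frac T2\,\E_k[\delta_{k+1}^2-\delta_k^2]\le\frac g2\delta^2+C\zeta g+C\delta^2+C\zeta^2.
\end{equation}

{\it Step 4: the sum.} Add $A$ times (\ref{Ddrift}) to (\ref{Fdrift}). Since $A\delta\le1$, we have $Ag\delta^2\le g\delta$, and so
\[ T\,\E_k[\cE_{k+1}-\cE_k]\le-\frac{g^2}{2A}+C(\delta+A\zeta)g+C\cE_k+CA\zeta^2. \]
By Young's inequality, the second term is at most $g^2/(4A)+CA\delta^2+CA^3\zeta^2$. As $A\delta^2\le2\cE_k$, this proves the first claim.

For the second claim, the two middle terms of (\ref{Finc}) are known at time $k$, and the other two are $O(\eta g+\eta)$. Also $A|\delta_{k+1}^2-\delta_k^2|\le CA(\eta\delta+\eta^2)\le C\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Condition on a dataset and initial particles that satisfy (E1) and (E2). Let $\xi_k=(\cE_{k+1}-\E_k\cE_{k+1})\mathbf 1[k<\tau]$. By Lemma \ref{descent} and Hoeffding's lemma,
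\[ \exp\Big(\sqrt\kappa\sum_{l<k}\xi_l-C\kappa\eta^2\sum_{l<k}(g_l^2+1)\Big) \]
is a supermartingale. By (\ref{sizes}) we have $\sqrt\kappa\,\eta^2\le\zeta^2/T$. The maximal inequality for nonnegative supermartingales thus shows that, with probability at least $1-\exp(-\sqrt\kappa\,\zeta^2)\ge1-\epsilon/4$,
\[ \sum_{l<k}\xi_l\le\zeta^2+\frac{C\zeta^2}T\sum_{l<k}(g_l^2+1)\qquad(k\le T). \]
From now on we assume this event and (E1)--(E3). Together they have probability at least $1-\epsilon$.

We have $\cE_0=\|a_0\|^2/(2\kappa)\le\zeta^2$ and $C\zeta^2\le1/(8A)$. Summing the inequality of Lemma \ref{descent} gives
\[ \cE_k+\frac1{8AT}\sum_{l<k}g_l^2\le CA^3\zeta^2+\frac CT\sum_{l<k}\cE_l\qquad(k\le\tau). \]
By the discrete Gr\"onwall inequality and the Cauchy--Schwarz inequality,
\begin{equation}\label{bounds}
\max_{k\le\tau}\cE_k\le CA^3\zeta^2,\qquad\frac1T\sum_{l<\tau}g_l\le CA^2\zeta.
\end{equation}

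It remains to show that the process is not stopped. For $\theta\in\Omega$ and $k\le\tau$,
\[ \phi_k(\theta)-\Phi_{s_k}(\theta)=Z_k(\theta)+\frac1T\sum_{l<k}\big[\kappa\bar v_l(\phi_l(\theta))-\nabla\psi_{s_l}(\Phi_{s_l}(\theta))\big]+O(1/T). \]
Here $\phi_l(\theta)\in\Omega'$, because $l<\tau$. So (E3) and (\ref{velocity}) give $\rho_k\le C\zeta+T^{-1}\sum_{l<k}(g_l+C\rho_l)$. By (\ref{bounds}) and Gr\"onwall's inequality,
\[ \max_{k\le\tau}\rho_k\le CA^2\zeta=CA^{-3}\Lambda^{-j}<\min\{A^{-2},\Lambda^{-j}\}. \]
Hence $\tau=T$, and the bound on the transport maps holds. Moreover,
\[ W_1(\mu_T,\nu_1)\le\rho_T+\mathrm{Lip}(\Phi_1)\,\zeta\le2\Lambda^{-j}. \]
Finally, (\ref{bounds}) gives $F_T\le1/8$. Thus $\kappa\|e_T\|\le\|r_T\|+\|a_1\|\le\sqrt\kappa/2+\kappa^{1/4}\le\sqrt\kappa$. Since $e_T=h_{\mu_T}-h_{\nu_1}$, the bound on the risk follows from (\ref{excess}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
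Take a closed metric neighborhood of $\Omega$ contained in $U$. Any two of its points are joined in it by a path of bounded length. By repeating points, we may assume that $M$ is large. Let $z_1,\dots,z_M$ be the first coordinates of the support points, and let $f(\theta)=\prod_i(\theta_1-z_i)^2$, where $\theta_1$ is the first coordinate of $\theta$. Then $\mu(f)=0$. A monic polynomial of degree $M$ has $L^2$-norm at least $c^M$ on a fixed interval, so $\nu_1(f)\ge c^M$.

The coefficients of $f$ have absolute sum at most $C^M$. Assumption \ref{rich} with $\ell=M^2$ gives $a$ with $\|a\|\le C^M\exp(M^{2b})$ and $\sup_U|\nabla(f-V_a)|\le C^Me^{-M^2}$. Therefore
\[ c^M\le(\nu_1-\mu)(f)\le C^M\exp(M^{2b})\|h_\mu-h_{\nu_1}\|+C^Me^{-M^2}. \]
The last term is negligible for large $M$, and (\ref{excess}) completes the proof.
\end{proof}

\section{Teachers without a Density}
\begin{proof}[Proof of Theorem \ref{all}]
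Let $H=I+\beta G$. Given $H$, the input $x^+$ is uniform on $H^{-1}B_1\supset B_{1/2}$, and it is retained with probability $2^{-d}\det H$. So, conditionally on retention, $x^+$ is uniform on $B_{1/2}$ and independent of $H$, and $H$ still has a smooth compactly supported density.

Let $\nu^+$ be the law of $H^\top\theta$, where $H$ has this conditional law and $\theta\sim\nu$ is independent of it. Since $h(\theta,Hx^+)=h(H^\top\theta,x^+)$, the retained examples have regression function $h_{\nu_1}$, where $\nu_1=(1-\beta)\nu^++\beta\nu_0$.

For $\theta\ne0$ the linear map $H\mapsto H^\top\theta$ is onto. Hence $H^\top\theta$ has a smooth density, and each of its derivatives is bounded uniformly over $\theta$ in the compact support of $\nu$. So $\nu^+$ has a smooth density, which is supported in $\Omega$ when $\beta$ is small. Thus Assumption \ref{target} holds for the retained examples, and Proposition \ref{examples} gives the other two assumptions.

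We have $W_1(\nu_1,\nu)\le C\beta$, with $C$ independent of $\beta$. Theorem \ref{main} then gives $W_1(\mu_T,\nu)\le C\beta+2\Lambda^{-j}\le t$. The remaining inequality holds because $h(\cdot,x)$ is $1$-Lipschitz for $|x|\le1$.
\end{proof}

\section{Failure without Warm-Up}
\begin{proof}[Proof of Theorem \ref{fail}]
{\it Step 1: an atomic problem with a trap.} Let
\[ f(t)=\tanh t-\tfrac34\tanh(10t)+\tfrac14\tanh(40t). \]
Since $f'(0)>0$ and $f(0.3)<0$, there are $0<t_1<t_2$ with $f(t_1)>0>f(t_2)$. Choose $w_1,w_2>0$ with sum $1/2$ such that the numbers $c_m=w_mf(t_m)t_m\tanh'(t_m)$ satisfy $c_1+c_2=0$. Let $P_*$ give mass $w_m$ to each of $(t_m,0)$ and $(0,t_m)$, and write $\E_*$ for its expectation. Put $\theta_*=(1,1)$, and let $\nu_*$ give mass $3/4$ to $10\theta_*$ and mass $1/4$ to $-40\theta_*$. The function
\begin{align*}
V(\theta)&=\E_*[(h(\theta_*,X)-h_{\nu_*}(X))h(\theta,X)]\\
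&=\sum_mw_mf(t_m)\big(\tanh(t_m\theta_1)+\tanh(t_m\theta_2)\big)
\end{align*}
satisfies $\nabla V(\theta_*)=0$. Using $\tanh''=-2\tanh\cdot\tanh'$, we find $\nabla^2V(\theta_*)=\lambda I$ with
\[ \lambda=2c_1(t_2\tanh t_2-t_1\tanh t_1)>0. \]

{\it Step 2: smoothing.} Take an arc through $\theta_*$, $10\theta_*$ and $-40\theta_*$ that starts at $\theta_*$ and along which $|\theta|$ strictly increases. It is disjoint from its reflection in the origin. So it has a thin, smooth, connected neighborhood $\Omega$ with $\Omega\cap(-\Omega)=\emptyset$. Let $\varrho>0$ be small and $\beta=\varrho^2$. Let $P_X$ be $(1-\beta)P_*$ plus $\beta$ times the uniform law on the unit disk. Choose smooth positive densities on $\Omega$ such that $W_1(\nu_1,\nu_*)\le\beta$ and $\nu_0(\{|\theta-\theta_*|\le\beta\})\ge1-\beta/2$. Let $Y\in\{-1,1\}$ have conditional mean $h_{\nu_1}(X)$. By Proposition \ref{examples}, all three assumptions hold.

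{\it Step 3: trapping.} Call a particle {\it inner} if it starts within $\beta$ of $\theta_*$. As $\epsilon\to0$, with probability tending to one, at least a fraction $1-\beta$ of the particles are inner, and (E2) and (E3) hold with $\zeta\le\beta$. For the inner particles put $z_i^k=\theta_i^k-\theta_*-Z_k(\theta_i^0)$, and let $\bar z^k$ be their mean. Then $z_i^{k+1}=z_i^k+\eta\bar v_k(\theta_i^k)$.

Suppose that $|\bar z^k|\le\varrho$ and $|z_i^k-\bar z^k|\le\varrho$ for all inner particles, as is the case at $k=0$. Since $|h|\le1$, the other particles affect $\bar v_k$ by $O(\beta)$, wherever they are. Replacing $\E_S$ by $\E$, then $P_X$ by $P_*$ and $\nu_1$ by $\nu_*$, also costs $O(\beta)$. Taylor's formula at $\theta_*$ gives
\[ \bar v_k(\theta_i^k)=-\lambda z_i^k-\Sigma\bar z^k+O(\varrho^2),\qquad\Sigma=\E_*[\nabla h(\theta_*,X)\nabla h(\theta_*,X)^\top]\succeq0, \]
with a constant independent of $\varrho$. For small $\eta$, both $|\bar z^{k+1}|$ and $|z_i^{k+1}-\bar z^{k+1}|$ are therefore at most $(1-\eta\lambda)\varrho+C\eta\varrho^2$. This is at most $\varrho$ if $\varrho\le\lambda/C$. By induction the two bounds hold for all $k\le T$.

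Consequently $h_{\mu_k}-h_{\nu_1}=f(t_2)+O(\varrho)$ at the input $(t_2,0)$, which has probability at least $w_2/2$. For a small fixed $\varrho$, (\ref{excess}) gives a positive lower bound on the excess risk that does not depend on $k$ or $\epsilon$.
\end{proof}

\end{document}
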